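# Additive enlargements of a maximally monotone operator by truncation and averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik, Martínez-Legaz, Rezaie and Théra associated an additive enlargement with each convex representation of a maximally monotone operator. They determined when this enlargement is maximally additive and, under a domain condition, constructed maximally additive enlargements by repeated averaging. We give a short, self-contained proof of these results. The new step is a pointwise truncation after which the domain condition always holds. One construction then yields both the characterization and the existence of maximally additive enlargements. It uses no duality theorem, no infimal convolution and no appeal to Zorn's lemma, and it works in every real Banach space.

## 1 Introduction

Let $X$ be a real Banach space and let $T:X\rightrightarrows X^*$ be maximally monotone. Inexact methods for the inclusion $0\in T(x)$ replace $T(x)$ by a larger set $E(\epsilon,x)$ that depends on a tolerance $\epsilon\ge0$. The model is the $\epsilon$-subdifferential of Brøndsted and Rockafellar [5], and Svaiter [14] defined a family $\mathbb E(T)$ of enlargements that play its role for a general $T$. A mapping $E:\mathbb R_+\times X\rightrightarrows X^*$ is *additive* if

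$$
\langle x-y,x^*-y^*\rangle\ge-(\epsilon+\eta)\qquad\text{whenever } x^*\in E(\epsilon,x),\ y^*\in E(\eta,y). \tag{1}
$$

An additive member of $\mathbb E(T)$ is *maximally additive*, or *max-add*, if no other additive member contains it. The $\epsilon$-subdifferential is max-add.

For reflexive $X$, Burachik, Martínez-Legaz, Rezaie and Théra [6] attach an enlargement $\breve T_h$ to each convex representation $h$ of $T$. Write $\mathcal Ah$ for the mean of $h$ and its transposed conjugate. Their main result has two parts.

- The enlargement $\breve T_h$ belongs to $\mathbb E(T)$ and is additive. It is max-add exactly when $\mathcal Ah$ is autoconjugate [6, Proposition 3.1 and Corollary 3.5].
- The iterates $\mathcal A^nh$ converge at a geometric rate. If $h$ majorizes its transposed conjugate and the two have the same domain, the limit is autoconjugate and so gives a max-add enlargement [6, Theorems 2.3 and 2.4, Corollary 2.1].

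The proof in [6] uses the formula for the conjugate of a sum, the biconjugation theorem, the bijection of [7] between enlargements and representations, and Svaiter's theorem that minimal additive representations are autoconjugate [15, Theorem 2.4]. The simplest proof of that theorem known to us is due to Marques Alves and Svaiter [10]. They lower a function at one point to characterize the minimal elements, and use Zorn's lemma to show that such elements exist.

We lower the function at all points at once. The resulting function need not be convex, but it satisfies the domain condition, and the averaging argument turns out not to need convexity. The maximality criterion and unconditional existence then both follow from the convergence of the averages, so no separate theory of minimal elements is required.

Section 2 fixes notation, analyses the averages and introduces the truncation. Section 3 deduces the main theorem. The proofs in these two sections invoke no outside result. Section 4 treats subdifferentials.

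## 2 Basic definitions

We do not assume that $X$ is reflexive. Give $Z:=X\times X^*$ the norm topology, and let $G\subset Z$ be the graph of $T$. For $z=(x,x^*)$ and $w=(y,y^*)$, put

$$
[z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle,\qquad \pi(z):=\langle x,x^*\rangle=\tfrac12[z,z].
$$

Bilinearity gives

$$
\pi(z-w)=\pi(z)+\pi(w)-[z,w], \tag{2}
$$

$$
\pi((1-t)z+tw)=(1-t)\pi(z)+t\pi(w)-t(1-t)\pi(z-w). \tag{3}
$$

Functions take values in $\mathbb R\cup\{+\infty\}$. A function $h$ is *proper* if $\operatorname{dom}h:=\{h<+\infty\}$ is nonempty. For proper $h$ on $Z$, convex or not, define

$$
\mathcal Jh(z):=h^*(x^*,x)=\sup_{w\in Z}\{[z,w]-h(w)\},\qquad \mathcal Ah:=\tfrac12(h+\mathcal Jh).
$$

Directly from the definition, $\mathcal Jh$ is convex and lower semicontinuous, $\mathcal J$ reverses order, and

$$
h(z)+\mathcal Jh(w)\ge[z,w]\qquad(z,w\in Z). \tag{4}
$$

A proper function $g$ is *autoconjugate* if $\mathcal Jg=g$. We call it *additive* if $\mathcal Jg\le g$, that is, if

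$$
g(z)+g(w)\ge[z,w]\qquad(z,w\in Z). \tag{5}
$$

Taking $w=z$ shows that additive functions satisfy $g\ge\pi$.

### 2.1 The family $\mathbb E(T)$

**Definition 2.1** ([14, 6]). A mapping $E:\mathbb R_+\times X\rightrightarrows X^*$ is in $\mathbb E(T)$ if it has the following properties.

- $(E_1)$ $E(\epsilon,x)$ always contains $T(x)$.
- $(E_2)$ $E(\epsilon,x)$ is nondecreasing in $\epsilon$.
- $(E_3)$ Given $x^*\in E(\epsilon,x)$, $y^*\in E(\eta,y)$ and $0\le t\le1$, put $(\hat x,\hat x^*):=(1-t)z+tw$ and $\hat\epsilon:=(1-t)\epsilon+t\eta+t(1-t)\pi(z-w)$. Then $\hat\epsilon\ge0$ and $\hat x^*\in E(\hat\epsilon,\hat x)$.

Inclusions between mappings refer to their graphs. Everything below remains valid if members of $\mathbb E(T)$ are also required to have closed graphs.

### 2.2 Convex representations of $T$

**Definition 2.2** ([8, 7]). The set $\mathcal H(T)$ of *convex representations* of $T$ consists of the convex lower semicontinuous functions $h\ge\pi$ on $Z$ with $h=\pi$ on $G$. For any function $h\ge\pi$, put

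$$
L^h(\epsilon,x):=\{x^*:h(x,x^*)\le\langle x,x^*\rangle+\epsilon\}.
$$

The next lemma goes back to [8] and [7]. We include a proof.

**Lemma 2.1.** *Let $h\in\mathcal H(T)$. Then $L^h$ is a member of $\mathbb E(T)$ with closed graph, and $\mathcal Jh,\mathcal Ah\in\mathcal H(T)$.*

*Proof.* Properties $(E_1)$ and $(E_2)$ are clear, and the graph is closed because $h-\pi$ is lower semicontinuous. With the data of $(E_3)$ and $\hat z:=(\hat x,\hat x^*)$, convexity and (3) give

$$
\pi(\hat z)\le h(\hat z)\le(1-t)(\pi(z)+\epsilon)+t(\pi(w)+\eta)=\pi(\hat z)+\hat\epsilon.
$$

This proves $(E_3)$.

Apply it with $z\in G$, $\epsilon=0$, $w\in\operatorname{dom}h$ and $\eta=h(w)-\pi(w)$. Dividing $\hat\epsilon\ge0$ by $t$ and letting $t\downarrow0$ gives $\eta+\pi(z-w)\ge0$. By (2), this says $[z,w]-h(w)\le\pi(z)$. Hence $\mathcal Jh\le\pi$ on $G$.

For arbitrary $z\in Z$, restricting the supremum to $G$ gives

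$$
\mathcal Jh(z)\ge\mathcal F_T(z):=\sup_{w\in G}\{[z,w]-\pi(w)\}=\pi(z)-\inf_{w\in G}\pi(z-w)\ge\pi(z).
$$

For the last inequality, take $w=z$ if $z\in G$, and use the maximality of $T$ otherwise. Thus $\mathcal Jh\in\mathcal H(T)$, and therefore $\mathcal Ah\in\mathcal H(T)$. ∎

The function $\mathcal F_T$ is the Fitzpatrick function of $T$. The last display and the monotonicity of $T$ show that it belongs to $\mathcal H(T)$.

### 2.3 Autoconjugate convex representations of $T$

The iteration and the halving estimate below come from [6]. Working with (5) removes convexity from the hypotheses and conjugate calculus from the proof.

**Theorem 2.1.** *Let $h$ be a proper function on $Z$ with $D:=\operatorname{dom}h\cap\operatorname{dom}\mathcal Jh\ne\emptyset$. Put $h_n:=\mathcal A^nh$ for $n\ge1$.*

*(i) The pointwise limit $h_\infty=\mathcal A^\infty h:=\lim_n h_n$ exists. The functions $h_n$ and $h_\infty$ are additive, have domain $D$, and satisfy*

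$$
\mathcal Jh_n\le\mathcal Jh_{n+1}\le\mathcal Jh_\infty\le h_\infty\le h_{n+1}\le h_n. \tag{6}
$$

*(ii) On $D$ we have*

$$
h_n-\mathcal Jh_n\le2^{1-n}(h_1-\mathcal Jh_1) \tag{7}
$$

*and $\lim_n\mathcal Jh_n=\mathcal Jh_\infty=h_\infty$. On all of $Z$, $\mathcal Ah_\infty=h_\infty$.*

*(iii) If $h$ is additive and $\operatorname{dom}h=\operatorname{dom}\mathcal Jh$, then $h_\infty$ is autoconjugate and $h_\infty\le h$.*

*Proof.* (i) Adding (4) to the same inequality with $z$ and $w$ exchanged gives

$$
\mathcal Ah(z)+\mathcal Ah(w)\ge[z,w]. \tag{8}
$$

So $h_1$ is additive, and its domain is $D$. If $g$ is additive, then $\mathcal Ag\le g$, $\operatorname{dom}\mathcal Ag=\operatorname{dom}g$, and $\mathcal Ag$ is additive by (8) applied to $g$. Hence the $h_n$ form a nonincreasing sequence of additive functions with domain $D$, bounded below by $\pi$. Their limit has domain $D$ and inherits (5). Order reversal gives the rest of (6).

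(ii) Fix $z\in D$. The real interval with endpoints $\mathcal Jh_n(z)$ and $h_n(z)$ has midpoint $h_{n+1}(z)$. By (6), the next interval lies in its lower half. This proves (7), and (6) then gives the equalities on $D$. Outside $D$, both $h_\infty$ and $\mathcal Ah_\infty$ equal $+\infty$.

(iii) Here $h_\infty\le h_1\le h$, so $\mathcal Jh\le\mathcal Jh_\infty\le h_\infty$. All three are $+\infty$ outside $D=\operatorname{dom}\mathcal Jh$. On $D$, use (ii). ∎

**Corollary 2.1.** *Let $h\in\mathcal H(T)$. Then Theorem 2.1 applies, and the following hold.*

*(a) For $n\ge1$, both $h_n$ and $\mathcal Jh_n$ are in $\mathcal H(T)$, and $\mathcal J(\mathcal Jh_n)\ge\mathcal Jh_n$.*

*(b) If $h_\infty$ is lower semicontinuous, then $h_\infty\in\mathcal H(T)$.*

*(c) We have $\mathcal Ah=h$ if and only if $\mathcal Jh\le h$, with equality on $\operatorname{dom}h$.*

*Proof.* Lemma 2.1 gives $D\supset G\neq\emptyset$ and the memberships in (a). The inequality in (a) follows by applying $\mathcal J$ to $\mathcal Jh_n\le h_n$. For (b), every condition defining $\mathcal H(T)$ except lower semicontinuity passes to pointwise limits. For (c), the equation $\mathcal Ah=h$ means $\mathcal Jh=h$ where $h$ is finite, and is automatic elsewhere. ∎

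**Remark 2.1.** Theorem 2.1 and Corollary 2.1 contain all seven parts of [6, Theorem 2.3], together with [6, Corollary 2.1]. They also contain the stopping rule of [6, Theorem 2.4]. Indeed, $h_\infty=+\infty$ outside $D$, while for $z\in D$, (6) and (7) give $0\le h_n(z)-h_\infty(z)<\epsilon$ as soon as $2^{n-1}\epsilon>h_1(z)-\mathcal Jh_1(z)$.

We now show that the hypothesis of Theorem 2.1(iii) can always be arranged. Let

$$
q(z):=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2.
$$

This function is finite, and it is additive because $[z,w]\le\|x\|\|y^*\|+\|y\|\|x^*\|\le q(z)+q(w)$. We replace an additive $g$ by the pointwise median of $\mathcal Jg$, $q$ and $g$.

**Theorem 2.2.** *Let $g$ be an additive function, and put*

$$
k:=\min\{g,\max\{\mathcal Jg,q\}\}. \tag{9}
$$

*Then $\tilde g:=\mathcal A^\infty k$ exists, is autoconjugate, and satisfies $\tilde g\le g$. If $g=\pi$ on $G$, then $\tilde g\in\mathcal H(T)$.*

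*Proof.* We have $\mathcal Jg\le k\le g$, and $\operatorname{dom}k=\operatorname{dom}\mathcal Jg$ because $q$ is finite. Let $z,w\in Z$. If $k=g$ at one of these points, say at $z$, then

$$
k(z)+k(w)\ge g(z)+\mathcal Jg(w)\ge[z,w].
$$

Otherwise $k\ge q$ at both points, and again $k(z)+k(w)\ge[z,w]$. Thus $k$ is additive.

Since $k\le g$, we obtain $\mathcal Jg\le\mathcal Jk\le k$, which forces $\operatorname{dom}\mathcal Jk=\operatorname{dom}k$. Theorem 2.1(iii) now gives the first assertion. The second holds because $\tilde g=\mathcal J\tilde g$ is convex and lower semicontinuous, and $\pi\le\tilde g\le g$. ∎

**Example 2.1.** Let $g$ equal $\pi$ on $G$ and $+\infty$ elsewhere. It is additive by (2) and monotonicity, and $\mathcal Jg=\mathcal F_T$. An autoconjugate representation of $T$ is therefore obtained by iterating $\mathcal A$ from

$$
k=\pi\ \text{ on }G,\qquad k=\max\{\mathcal F_T,q\}\ \text{ outside }G.
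$$

When $T$ is the identity of a Hilbert space, $g$ is a fixed point of $\mathcal A$ that is not autoconjugate [6, Example 2.1], so averaging alone makes no progress. In that case $\mathcal F_T(z)=\frac14\|x+x^*\|^2\le q(z)$ and $q=\pi$ on $G$. The truncation gives $k=q$, which is already autoconjugate.

**Remark 2.2.** The existence of an autoconjugate minorant is known through Zorn's lemma; see [15], [10, Theorem 1.1] and also [11]. In reflexive spaces, explicit autoconjugate representations were given by Penot and Zălinescu [12], under a constraint qualification, and by Bauschke and Wang [4]. The latter use $q$ as the kernel of a proximal average, a formula that can fail to be autoconjugate without reflexivity [1, Section 4.2].

Iterated averaging of convex functions goes back to Asplund [2]; see also [3]. Averaging dual potentials is also familiar in symmetric optimal transport [9]. The step we have not found in the literature is the truncation (9). Its closest precursor is the one-point modification in [10, Lemma 2.5].

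## 3 A family of enlargements

**Definition 3.1** ([6]). For $h\in\mathcal H(T)$, let

$$
\breve T_h(\epsilon,x):=\{x^*:(x^*,x)\in\partial_{2\epsilon}h(x,x^*)\}.
$$

Explicitly, $x^*\in\breve T_h(\epsilon,x)$ means that $h(z)<+\infty$ and

$$
h(w)\ge h(z)+[w-z,z]-2\epsilon\qquad\text{for all }w\in Z. \tag{10}
$$

The family of these mappings is denoted by $\mathbb E_{\mathcal H}(T)$.

### 3.1 Additivity and maximality

As in [7], associate with any $E:\mathbb R_+\times X\rightrightarrows X^*$ with nonempty graph the function

$$
g_E(z):=\pi(z)+\inf\{\epsilon\ge0:x^*\in E(\epsilon,x)\},\qquad\inf\emptyset:=+\infty.
$$

Enlarging $E$ can only decrease $g_E$. For $h\ge\pi$, the definitions give

$$
g_{L^h}=h,\qquad\qquad E\subset L^h\iff h\le g_E. \tag{11}
$$

By (2), the inequality in (1) reads $(\pi(z)+\epsilon)+(\pi(w)+\eta)\ge[z,w]$. Taking infima over the admissible $\epsilon$ and $\eta$ shows that

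$$
E\text{ is additive}\iff g_E\text{ is additive}. \tag{12}
$$

**Theorem 3.1.** *Let $T$ be a maximally monotone operator on a real Banach space.*

*(i) For every $h\in\mathcal H(T)$, $\breve T_h=L^{\mathcal Ah}$ is an additive member of $\mathbb E(T)$ with closed graph, and $\breve T_h(0,\cdot)=T$.*

*(ii) For every $h\in\mathcal H(T)$, $L^h$ is max-add if and only if $h$ is autoconjugate. Consequently, $\breve T_h$ is max-add if and only if $\mathcal Ah$ is autoconjugate. This holds in particular when $h$ is autoconjugate.*

*(iii) Let $E$ be an additive mapping with $T\subset E(0,\cdot)$, and put $g:=g_E$. Then $\breve T_{\tilde g}$ is max-add and contains $E$. In particular, $\mathbb E_{\mathcal H}(T)$ always has a max-add member.*

*Proof.* (i) Taking the supremum over $w$ turns (10) into $h(z)+\mathcal Jh(z)\le2\pi(z)+2\epsilon$. Hence $\breve T_h=L^{\mathcal Ah}$. By Lemma 2.1, this is a member of $\mathbb E(T)$ with closed graph. It is additive by (8), (11) and (12). In particular $\breve T_h(0,\cdot)$ is a monotone extension of $T$, so it equals $T$.

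(ii) Suppose that $\mathcal Jh=h$. Then $L^h$ is an additive member of $\mathbb E(T)$. If $E\supset L^h$ is any additive mapping, then $g_E\le h$, and so

$$
h=\mathcal Jh\le\mathcal Jg_E\le g_E.
$$

By (11), $E\subset L^h$. Thus $L^h$ is max-add.

Conversely, suppose that $L^h$ is max-add. Then $h$ is additive, and Theorem 2.2 gives an autoconjugate $\tilde h\in\mathcal H(T)$ with $\tilde h\le h$. The additive enlargement $L^{\tilde h}\in\mathbb E(T)$ contains $L^h$, so the two coincide. By (11), $h=\tilde h$.

Applying this equivalence to $\mathcal Ah$ gives the criterion for $\breve T_h$. If $h$ is autoconjugate, then $\mathcal Ah=h$ and the criterion is met.

(iii) The function $g$ is additive and equals $\pi$ on $G$. By Theorem 2.2, $\tilde g\in\mathcal H(T)$ is autoconjugate and $\tilde g\le g$. Hence $E\subset L^{\tilde g}=\breve T_{\tilde g}$, which is max-add by (ii). For the last assertion take $E(\epsilon,x):=T(x)$, which gives the function of Example 2.1. ∎

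**Remark 3.1.** Part (iii) is constructive in the sense of [6]: the representation is the pointwise limit of an explicit sequence, with the error bound (7). Unlike the construction in [6], it does not assume that a representation satisfying the domain condition is already available.

## 4 The case $T=\partial f$

Let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. In this section only, we use two classical theorems: $\partial f$ is maximally monotone [13], and $f^{**}=f$ on $X$ (Fenchel–Moreau).

Put $f^{FY}(x,x^*):=f(x)+f^*(x^*)$. The definition of $f^*$ gives $f^{FY}\in\mathcal H(\partial f)$ and $L^{f^{FY}}(\epsilon,x)=\partial_\epsilon f(x)$. Moreover,

$$
\mathcal Jf^{FY}(x,x^*)=f^*(x^*)+f^{**}(x)=f^{FY}(x,x^*).
$$

We can now recover [6, Corollary 3.1 and Theorem 4.1].

**Theorem 4.1.** *Let $\epsilon\ge0$ and $x\in X$.*

*(i) We have $\breve T_{f^{FY}}(\epsilon,x)=\partial_\epsilon f(x)$, and this enlargement is max-add.*

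*(ii) If $h\in\mathcal H(\partial f)$ and $h\le f^{FY}$, then $\breve T_h(\epsilon/2,x)\subset\partial_\epsilon f(x)$.*

*Proof.* Part (i) follows from Theorem 3.1, since $f^{FY}$ is autoconjugate. For (ii), the inequality $h\ge\pi$ gives $\mathcal Jh-\pi\le2(\mathcal Ah-\pi)$. Hence

$$
\breve T_h(\epsilon/2,x)\subset L^{\mathcal Jh}(\epsilon,x). \tag{13}
$$

Since $\mathcal Jh\ge\mathcal Jf^{FY}=f^{FY}$, the right-hand side is contained in $\partial_\epsilon f(x)$. ∎

**Remark 4.1.** Inclusion (13) holds for every maximally monotone $T$ and every $h\in\mathcal H(T)$. In a reflexive space, $L^{\mathcal J\mathcal F_T}$ is the smallest closed enlargement $T^{\mathrm{SE}}$ [7]. Taking $h=\mathcal F_T$ in (13) therefore gives [6, Proposition 4.1].
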